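# A Short Proof of Sharp Generalization for Shallow Neural Networks with Channel Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nonparametric regression on the unit sphere by a wide two-layer ReLU network with channel attention. Yang [1] proved that, for every continuous covariate distribution, early-stopped gradient descent reaches risk $\mathcal O(\varepsilon_n^2)$ at a stopping time of order $\varepsilon_n^{-2}$. Here $\varepsilon_n$ is the critical population rate of the attention kernel. We give a short, self-contained proof of both claims. Since the attention kernel is the operator cube of a bounded kernel, one Hoeffding-type bound and the AM–GM inequality suffice to compare its empirical and population covariances. An isometry then turns the training of the network into least squares with perturbed features, which a single induction controls. The proof uses no Rademacher complexity, covering argument or matrix Bernstein inequality. It also needs a smaller width, and its constants do not depend on the dimension or the covariate distribution.

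## 1. Introduction

Wide networks trained by gradient descent (GD) behave like kernel methods [11], and early-stopped kernel GD attains the critical rate of its kernel [16, 17]. This rate was established for two-layer networks with arbitrary continuous spherical covariates in [3]. Yang [1] added a channel attention matrix modeled on XCiT [4], which replaces the kernel's integral operator $L$ by $L^3$. The main theorem of [1] says that the trained network attains the faster critical rate of $L^3$. Yang and Li [2] treat a modified attention matrix that produces powers of order at least five.

**Summary of Contributions.** We reprove [1, Theorem 1], including the claim about the stopping time, under weaker size conditions and with a smaller failure probability. Two observations make the proof short.

1. The empirical covariance of the attention kernel is $L\widehat LL$, where $\widehat L$ is the empirical covariance of the base kernel. The crude bound $\|\widehat L-L\|\le\varepsilon_n$ therefore gives
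$$\pm\big(L\widehat LL-L^3\big)\preceq\varepsilon_nL^2\preceq\tfrac12L^3+\tfrac12\varepsilon_n^2L. \tag{$\star$}$$
The last term has both norm and trace at most $\varepsilon_n^2/4$. The norm bound converts empirical risk into population risk, and the trace bound locates the stopping time.

2. After an isometric embedding of the output weights into $L^2(P)$, the network is a linear model whose features are close in mean square to those of the attention kernel. One induction then bounds the weights and the empirical error together.

**Differences from [1, 2].** Both papers prove uniform kernel approximations, split each iterate into an RKHS function and an $L^\infty$ remainder, and apply local Rademacher complexity [5]. A separate lemma compares the empirical and population critical radii. The present proof needs none of these results (see Table 1). Its only exponential inequality is Lemma 6, which is proved in a few lines. Beyond elementary probability, it takes for granted only Mercer's theorem, the spectral theorem and the polar decomposition.

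**Earlier Ideas Used Here.** The operator view of kernel regression and the spectral bounds for GD are classical [6, 17]. Nguyen and Mücke [14] analyze networks with smooth activations through a perturbed linear recursion with filtered errors, and [2] also filters the accumulated errors. Our induction follows this pattern. Aligning finite-width features with their limit by a rotation appears in Guth et al. [9].

Comparisons of empirical and population covariances and effective dimensions are known for general kernels [7, 13]; the change of norm in [7] uses an operator Bernstein inequality. Inequality $(\star)$ is an elementary substitute, related to the embedding condition of Fischer and Steinwart [8]. Regression with kernel powers estimated from unlabeled data is studied in [18]. Lemmas 6 and 7 are special cases of results in [10] and [12], and (14) is a Hilbert-space Hoeffding bound [15]. We include proofs of all three.

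Section 2 fixes the model and Section 3 states the results. Appendix A gives the GD updates, Appendix B the roadmap, Appendix C two tools, and Appendix D the proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the norm of a vector or the operator norm, and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt (Frobenius) norm. The positive semidefinite order is $\preceq$, and $(h\otimes h)v=\langle h,v\rangle h$. For a scalar- or vector-valued function $g$, let $\|g\|_\nu^2=\int\|g(x)\|^2\,d\nu(x)$. For $u\in\mathbb R^n$, let $\|u\|_n^2=\frac1n\sum_iu_i^2$. In a hypothesis, $\gtrsim$ means "at least a sufficiently large constant times".

## 2. Problem Setup

### 2.1. Two-Layer Neural Network

Let $P$ be a continuous (non-atomic) distribution on $\mathbb S^{d-1}$. The features $\mathbf S=(x_i)_{i\in[n]}$ are i.i.d. from $P$, with empirical distribution $P_n$. The responses are $y_i=f^*(x_i)+w_i$. The noise $\mathbf w=(w_i)$ is independent of $\mathbf S$, and its entries are independent with $\mathbb Ee^{sw_i}\le e^{s^2\sigma_0^2/2}$ for all real $s$.

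Let $\sigma(s)=\max\{s,0\}$. For $\mathbf W\in\mathbb R^{m\times d}$ with rows $\mathbf W_r$, put
$$\phi_{\mathbf W}(x)=m^{-1/2}\big(\sigma(\mathbf W_r^\top x)\big)_{r\in[m]},\qquad \phi=\phi_{\mathbf W(0)}.$$
The rows of $\mathbf W(0)$ are i.i.d. $\mathcal N(0,\kappa^2\mathbf I_d)$, where $\kappa\in(0,1)$. Given an i.i.d. sample $\mathbf Q=(q_j)_{j\in[N]}$ from $P$, the attention matrix and the network are
$$\mathbf A=\frac1N\sum_{j=1}^N\phi(q_j)\phi(q_j)^\top,\qquad f(\mathbf W,a,x)=a^\top\mathbf A\,\phi_{\mathbf W}(x). \tag{1}$$
The initialization $\mathbf W(0)$ is independent of $(\mathbf S,\mathbf Q)$. The two samples may overlap, as proposed in [1, Section D.1]. We write $f_t$ for the network after $t$ steps of GD on both layers with learning rate $\eta\in(0,1)$ (Appendix A).

### 2.2. Kernel and Target Function

The base kernel is
$$K(x,x')=\mathbb E\big[\phi(x)^\top\phi(x')\big]=\kappa^2\,\frac{s(\pi-\arccos s)+\sqrt{1-s^2}}{2\pi},\qquad s=x^\top x'. \tag{2}$$
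Let $L$ be its integral operator on $H=L^2(P)$, with positive eigenvalues $\lambda_j$ and orthonormal eigenfunctions $e_j$. Since $K$ is continuous and positive semidefinite, Mercer's theorem gives $K(x,x')=\sum_j\lambda_je_j(x)e_j(x')$ uniformly on the support of $P$. All points below lie in this support. From $K(x,x)\le\frac12$ we get $\|L\|\le\operatorname{tr}L\le\frac12$.

The attention kernel is
$$K^{(\rm attn)}(x,x')=\iint K(x,v)K(v,v')K(v',x')\,dP(v)\,dP(v')=\sum_j\lambda_j^3e_j(x)e_j(x').$$
The target lies in the ball of radius $\mu_0$ of its RKHS. Equivalently, $f^*=L^{3/2}\theta^*$ for some $\theta^*\in H$ with $\|\theta^*\|\le\mu_0$.

### 2.3. Kernel Complexity

The critical population rate $\varepsilon_n$ is the positive solution of
$$\frac{n\varepsilon_n^4}{\sigma_0^2}=\sum_j\min\{\lambda_j^3,\varepsilon_n^2\}. \tag{3}$$
The right side is at most $(\operatorname{tr}L)^3$, so
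$$n\varepsilon_n^4\le\sigma_0^2/8. \tag{4}$$
Let $\widehat\lambda_1,\dots,\widehat\lambda_n$ be the eigenvalues of the matrix $\big(K^{(\rm attn)}(x_i,x_j)/n\big)_{i,j}$. The stopping time of [1, 16] is
$$\widehat T=\min\Big\{t\ge1:\ \frac1n\sum_{i=1}^n\min\Big\{\widehat\lambda_i,\frac1{\eta t}\Big\}>\frac1{(\sigma_0\eta t)^2}\Big\}-1. \tag{5}$$

## 3. Main Results

**Theorem 1.** *There is a constant $C_0$, depending only on $\mu_0$ and $\sigma_0$, with the following property. Let $\gamma\in(0,1)$ and $c=\min\{1/4,\sigma_0^{-2}\}$, and suppose that*
$$\min\{m,N\}\ge\frac{C_0}{\gamma\,\varepsilon_n^4}. \tag{6}$$
*Then, with probability at least $1-\gamma-e^{-n}-3e^{-cn\varepsilon_n^2}$,*
$$\frac1{4\varepsilon_n^2}\le\eta\widehat T\le\frac4{\varepsilon_n^2}\qquad\text{and}\qquad\mathbb E_P\big[(f_t-f^*)^2\big]\le\frac{16(\mu_0+12)^2}{\eta t}\quad\text{for all }t\in[\widehat T].$$

The choice $\gamma=1/n$ gives the main theorem of [1].

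**Corollary 2 ([1, Theorem 1]).** *Let $\delta\in(0,1)$ and $\eta=\Theta(1)$, fix $c_t\in(0,1]$, and suppose that*
$$m\gtrsim\max\Big\{\frac{d^4+\log^4m}{\varepsilon_n^{16}},\frac{(d\log m)^3}{\varepsilon_n^8},n\Big\},\qquad N\gtrsim\frac{\log(n/\delta)}{\varepsilon_n^8}. \tag{7}$$
*Run GD for $T\le\widehat T$ steps, where $T\asymp\widehat T$. With probability at least $1-2/n-\delta-e^{-\Theta(n)}-7e^{-\Theta(n\varepsilon_n^2)}$, we have $\widehat T\asymp\varepsilon_n^{-2}$ and $\mathbb E_P[(f_t-f^*)^2]\lesssim\varepsilon_n^2$ for all $c_tT\le t\le T$.*

**Polynomial Eigenvalue Decay.** If $\lambda_j\asymp j^{-2\alpha}$ with $\alpha>1/2$, the right side of (3) has order $\varepsilon_n^{2-1/(3\alpha)}$. Hence $\varepsilon_n^2\asymp n^{-6\alpha/(6\alpha+1)}$, and [1, Theorem 2] follows as well.

**Conventions in the Statement of [1].** In three places we follow the proofs in [1] rather than its printed wording. The later paper [2] makes the same choices.

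- The printed theorem asks only for $T\le\widehat T$, but its proof uses $T\asymp\widehat T$ just after equation (35) there. A lower bound is needed, because boundedly many steps leave a bias of constant order. Theorem 1 covers every $t\le\widehat T$.
- The kernel is printed with the factor $\kappa$, while the proofs use the expectation in (2), which has the factor $\kappa^2$. The printed factor would change $\mu_0$, $\varepsilon_n$ and $\widehat T$ by constant factors and could only decrease $\widehat T$, so Corollary 2 holds either way.
- One sentence of [1, Appendix A] describes fixed random output weights. Its update equations and proofs train both layers from $a(0)=0$.

**Table 1: The two proofs of Corollary 2.**

| Step | Yang [1] | This paper |
|---|---|---|
| Finite $m$ and $N$ | Uniform convergence by nets, empirical processes and a martingale inequality | Second moments and a polar decomposition |
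| GD trajectory | Weight bounds, residual recursion, RKHS plus $L^\infty$ decomposition, RKHS norm bound, empirical loss bound | One induction |
| Empirical to population risk | Local Rademacher complexity | $(\star)$ |
| $\widehat T\asymp\varepsilon_n^{-2}$ | Lemma quoted from earlier work | $(\star)$ |
| Sufficient size | Condition (7) | $m,N\gtrsim n\varepsilon_n^{-4}$ |

## 4. Conclusion

The cubic structure that gives channel attention its faster rate also makes that rate easy to prove, since it turns an absolute covariance bound into a relative one. The rest is a perturbation argument for least squares. The size condition (6) is polynomial in $1/\gamma$, which suffices for the confidence level of [1]. We have not treated the modified architecture or the unbounded inputs of [2].

## References

[1] Y. Yang. Sharp generalization for shallow neural networks with channel attention.

[2] Y. Yang and P. Li. Sharp generalization for nonparametric regression in interpolation space by shallow over-parameterized neural networks with channel attention. arXiv:2611.01642, 2026.

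[3] Y. Yang. Sharp generalization for nonparametric regression by over-parameterized neural networks: A distribution-free analysis in spherical covariate. *ICML*, 2025.

[4] A. Ali et al. XCiT: Cross-covariance image transformers. *NeurIPS*, 2021.

[5] P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 33:1497–1537, 2005.

[6] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7:331–368, 2007.

[7] A. Celisse and M. Wahl. Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. arXiv:2004.08436, 2020.

[8] S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.*, 21, 2020.

[9] F. Guth, B. Ménard, G. Rochette, and S. Mallat. A rainbow in deep network black boxes. arXiv:2305.18512, 2023.

[10] D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17, 2012.

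[11] A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[12] F. Kittaneh. On Lipschitz functions of normal operators. *Proc. Amer. Math. Soc.*, 94:416–418, 1985.

[13] N. Mücke. Adaptivity for regularized kernel methods by Lepskii's principle. arXiv:1804.05433, 2018.

[14] M. Nguyen and N. Mücke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044, 2023.

[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22:1679–1706, 1994.

[16] G. Raskutti, M. J. Wainwright, and B. Yu. Early stopping and non-parametric regression: An optimal data-dependent stopping rule. *J. Mach. Learn. Res.*, 15:335–366, 2014.

[17] Y. Yao, L. Rosasco, and A. Caponnetto. On early stopping in gradient descent learning. *Constr. Approx.*, 26:289–315, 2007.

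[18] R. Zhai, R. Pukdee, R. Jin, M.-F. Balcan, and P. Ravikumar. Spectrally transformed kernel regression. *ICLR*, 2024.

## Appendix A. Training by Gradient Descent

GD is applied to the loss $\frac1{2n}\sum_i(f(\mathbf W,a,x_i)-y_i)^2$, starting from $\mathbf W(0)$ and $a(0)=0$, with $\mathbf A$ held fixed. Write $f_t=f(\mathbf W(t),a(t),\cdot)$ and $u_i(t)=f_t(x_i)-y_i$. The updates, which are equations (11)–(12) of [1], read
$$\mathbf W_r(t+1)=\mathbf W_r(t)-\frac{\eta\,[\mathbf Aa(t)]_r}{n\sqrt m}\sum_{i=1}^nu_i(t)\,\mathbb 1_{\{\mathbf W_r(t)^\top x_i\ge0\}}\,x_i, \tag{8}$$
$$a(t+1)=a(t)-\frac\eta n\sum_{i=1}^nu_i(t)\,\mathbf A\phi_{\mathbf W(t)}(x_i). \tag{9}$$

## Appendix B. Roadmap of Proofs

From now on, $\varepsilon=\varepsilon_n$ and $p=n\varepsilon^2/\sigma_0^2$. By (4), $p\ge1$ implies $\varepsilon^2\le1/8$.

### B.1. Basic Definitions

**Kernel features.** Define maps into $H$ by
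$$\chi(x)=\sum_j\sqrt{\lambda_j}\,e_j(x)\,e_j,\qquad\psi(x)=L\chi(x).$$
Then $\|\chi(x)\|^2=K(x,x)\le\frac12$, $\|\psi(x)\|\le1$ and $\mathbb E_P[\chi\otimes\chi]=L$. Also,
$$\langle\psi(x),\psi(x')\rangle=K^{(\rm attn)}(x,x'),\qquad\langle\theta,\psi(\cdot)\rangle=L^{3/2}\theta.$$
In particular, $f^*=\langle\theta^*,\psi(\cdot)\rangle$. Put
$$\widehat L=\frac1n\sum_i\chi(x_i)\otimes\chi(x_i),\qquad\Sigma=L^3,\qquad\widehat\Sigma=\frac1n\sum_i\psi(x_i)\otimes\psi(x_i)=L\widehat LL,$$
and let $\xi=\frac1n\sum_iw_i\psi(x_i)$.

**Network features.** Define $J:\mathbb R^m\to H$ by $Ja=a^\top\phi(\cdot)$, and let $\bar{\mathbf A}=J^*J=\mathbb E_P[\phi\phi^\top]$. Take a polar decomposition $J=U\bar{\mathbf A}^{1/2}$. Since $P$ is non-atomic, $H$ is infinite-dimensional, so $U$ can be extended over $\ker J$ to an isometry of $\mathbb R^m$ into $H$. Put
$$\theta_t=Ua(t),\qquad\psi_t=U\mathbf A\phi_{\mathbf W(t)},\qquad\Delta_t=\max_{\nu\in\{P,P_n\}}\|\psi_t-\psi\|_\nu.$$
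Because $U^*U=I$, equations (1) and (9) become
$$f_t=\langle\theta_t,\psi_t(\cdot)\rangle,\qquad\theta_{t+1}=\theta_t-\frac\eta n\sum_iu_i(t)\,\psi_t(x_i),\qquad\theta_0=0. \tag{10}$$
This is GD for least squares, with $\psi_t$ in place of $\psi$.

### B.2. Key Technical Results

The first result concerns the data and the second the initialization. The third is deterministic.

**Proposition 3.** *Suppose $p\ge1$. With probability at least $1-2e^{-n\varepsilon^2/4}-e^{-p}-e^{-n}$:*

- *(a) $\Sigma\preceq2\widehat\Sigma+\frac12\varepsilon^2I$;*
- *(b) $\frac14\le\eta\widehat T\varepsilon^2\le4$;*
- *(c) $\langle\xi,(\widehat\Sigma+\varepsilon^2I)^{-1}\xi\rangle\le8\varepsilon^2$ and $\|\mathbf w\|_n\le3\sigma_0$.*

**Proposition 4.** *Let $\rho\in(0,1]$. With probability at least $1-51/(\rho^2\min\{m,N\})$, we have $\|\mathbf A\|\le1$ and $\Delta_0\le\rho$.*

**Proposition 5.** *Set*
$$B=2\mu_0+24,\qquad B_1=2B+\mu_0+3\sigma_0,\qquad\rho=\frac{\varepsilon^2}{48B_1}. \tag{11}$$
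*Suppose that $\varepsilon\le1$, $m\ge4B_1^2/(\rho\varepsilon^2)$, $\|\mathbf A\|\le1$ and $\Delta_0\le\rho$, and that the bounds in Proposition 3(c) hold. Then, for every integer $t\ge0$ with $\eta t\le4/\varepsilon^2$,*
$$\big\|(I+\eta t\widehat\Sigma)^{1/2}(\theta_t-\theta^*)\big\|\le B\qquad\text{and}\qquad\Delta_t\le2\rho. \tag{12}$$

## Appendix C. Mathematical Tools

**Lemma 6 (cf. [10]).** *Let $z$ be a random vector in $\mathbb R^n$ with $\mathbb Ee^{v^\top z}\le e^{\|v\|^2/2}$ for all $v$. Let $G$ be a fixed matrix with $0\preceq G\preceq I$. Then $\mathbb Ee^{z^\top Gz/4}\le e^{\operatorname{tr}G/2}$. Consequently, for $s>0$,*
$$\Pr\big[z^\top Gz>2\operatorname{tr}G+4s\big]\le e^{-s}.$$

**Proof.** Let $g$ be an independent standard Gaussian vector, and let $\alpha_i\in[0,1]$ be the eigenvalues of $G$. Then
$$\mathbb Ee^{z^\top Gz/4}=\mathbb Ee^{z^\top G^{1/2}g/\sqrt2}\le\mathbb Ee^{g^\top Gg/4}=\prod_i(1-\alpha_i/2)^{-1/2}\le e^{\operatorname{tr}G/2},$$
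because $1-\alpha/2\ge e^{-\alpha}$ on $[0,1]$. Markov's inequality gives the tail bound. ∎

**Lemma 7 (cf. [12]).** *If $X,Y$ are positive semidefinite Hilbert–Schmidt operators on $H$ of norm at most $1$, then $\|X^{3/2}-Y^{3/2}\|_{\rm HS}\le\frac32\|X-Y\|_{\rm HS}$.*

**Proof.** Take orthonormal bases of $H$ with $Xb_i=\alpha_ib_i$ and $Yb_j'=\beta_jb_j'$. For $s\in\{1,\frac32\}$,
$$\|X^s-Y^s\|_{\rm HS}^2=\sum_{i,j}(\alpha_i^s-\beta_j^s)^2\langle b_i,b_j'\rangle^2.$$
Now use $|\alpha^{3/2}-\beta^{3/2}|\le\frac32|\alpha-\beta|$ on $[0,1]$. ∎

## Appendix D. Detailed Proofs

### D.1. Proofs for the Main Results

**Proof of Theorem 1.** If $p<1$, then $3e^{-cn\varepsilon^2}\ge3e^{-p}>1$ and there is nothing to prove. So let $p\ge1$, which gives $\varepsilon\le1$.

Take $B,B_1,\rho$ from (11), and let $C_0=\max\{51(48B_1)^2,\,192B_1^3\}$. By (6), the failure probability in Proposition 4 is at most $\gamma$, and $m$ satisfies the condition of Proposition 5. Hence the conclusions of all three propositions hold with the stated probability. Proposition 3(b) is the claim about $\widehat T$.

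Let $t\in[\widehat T]$ and $\tau=\eta t$, so that $\tau\le4/\varepsilon^2$. Proposition 3(a) gives $\Sigma\preceq\frac2\tau(I+\tau\widehat\Sigma)$. By (10) and (12),
$$\|f_t-f^*\|_P\le\|\Sigma^{1/2}(\theta_t-\theta^*)\|+\|\theta_t\|\Delta_t\le B\sqrt{2/\tau}+2B_1\rho\le\frac{2B}{\sqrt\tau}. \tag{13}$$
The last step uses $2B_1\rho=\varepsilon^2/24\le\varepsilon/24\le1/(12\sqrt\tau)$. Squaring (13) gives the risk bound. ∎

**Proof of Corollary 2.** The claim is vacuous for $n\le2$. For $n\ge3$, (7) and (4) give
$$\min\{m,N\}\gtrsim\varepsilon^{-8}\ge\frac{8n}{\sigma_0^2\varepsilon^4}.$$
So Theorem 1 applies with $\gamma=1/n$. On its event, every $t$ with $c_tT\le t\le T$ satisfies $\eta t\asymp\eta\widehat T\asymp\varepsilon^{-2}$. ∎

### D.2. Proofs for the Key Technical Results

**Proof of Proposition 3.**

*(a)* Let $(x_i')$ be an independent copy of $\mathbf S$, and put $Y_i=\chi(x_i)\otimes\chi(x_i)-\chi(x_i')\otimes\chi(x_i')$. The $Y_i$ are independent and symmetrically distributed, with $\|Y_i\|_{\rm HS}\le1$. The Gram matrix $G=(\langle Y_i,Y_j\rangle_{\rm HS}/n)_{i,j}$ has trace at most $1$, so $0\preceq G\preceq I$.

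Let $z$ be a vector of independent uniform signs. Jensen's inequality, symmetry, and Lemma 6 applied conditionally on the $Y_i$ give
$$\mathbb Ee^{n\|\widehat L-L\|_{\rm HS}^2/4}\le\mathbb Ee^{\|\sum_iz_iY_i\|_{\rm HS}^2/(4n)}=\mathbb Ee^{z^\top Gz/4}\le e^{1/2}<2. \tag{14}$$
Thus $\|\widehat L-L\|\le\varepsilon$ with probability at least $1-2e^{-n\varepsilon^2/4}$. Fix such a sample $\mathbf S$ for the rest of the proof.

Multiply $\pm(\widehat L-L)\preceq\varepsilon I$ by $L$ on both sides and use $L(L-\varepsilon I)^2\succeq0$. This gives $(\star)$, which rearranges to
$$\widehat\Sigma\preceq\tfrac32\Sigma+\tfrac12\varepsilon^2L,\qquad\Sigma\preceq2\widehat\Sigma+\varepsilon^2L. \tag{15}$$
Since $\|L\|\le\frac12$, part (a) follows.

*(b)* For a positive semidefinite trace-class operator $M$ with eigenvalues $\alpha_j$, define
$$D(M)=\sum_j\min\{\alpha_j/\varepsilon^2,1\}=\min_\Pi\Big\{\operatorname{tr}\Pi+\varepsilon^{-2}\operatorname{tr}\big((I-\Pi)M\big)\Big\},$$
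where $\Pi$ ranges over finite-rank orthogonal projections. To check the equality, take an orthonormal eigenbasis $(b_j)$ of $M$ and put $\pi_j=\langle b_j,\Pi b_j\rangle\in[0,1]$. The expression in braces is $\sum_j[\pi_j+(1-\pi_j)\alpha_j/\varepsilon^2]$. It is smallest when $\Pi$ projects onto the $b_j$ with $\alpha_j>\varepsilon^2$.

By (3), $D(\Sigma)=p$. Use the optimal projection for $\Sigma$ in the first inequality of (15), and the one for $\widehat\Sigma$ in the second. Since $\operatorname{tr}L\le\frac12$, we get $D(\widehat\Sigma)\le\frac32p+\frac14$ and $p\le2D(\widehat\Sigma)+\frac12$. As $p\ge1$,
$$p/4\le D(\widehat\Sigma)\le2p. \tag{16}$$

Define $\Psi:H\to\mathbb R^n$ by $\Psi\theta=n^{-1/2}(\langle\theta,\psi(x_i)\rangle)_i$. Then $\Psi^*\Psi=\widehat\Sigma$, and $\Psi\Psi^*$ is the matrix with eigenvalues $\widehat\lambda_i$. These two operators have the same nonzero eigenvalues. The inequality in (5) reads $\Phi(\eta t)>1$, where
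$$\Phi(\tau)=\frac{\sigma_0^2\tau}n\sum_i\min\{\tau\widehat\lambda_i,1\}.$$
The ratio $\Phi(\tau)/\tau$ is nondecreasing, and $\Phi(\varepsilon^{-2})=D(\widehat\Sigma)/p\in[\frac14,2]$ by (16). So $\Phi(\tau)\le1$ for $\tau\le1/(2\varepsilon^2)$, and $\Phi(\tau)>1$ for $\tau>4/\varepsilon^2$. Therefore
$$\Big\lfloor\frac1{2\eta\varepsilon^2}\Big\rfloor\le\widehat T\le\frac4{\eta\varepsilon^2}.$$
Since $2\eta\varepsilon^2\le1$, the floor is at least $1/(4\eta\varepsilon^2)$.

*(c)* We have $\xi=\Psi^*\mathbf w/\sqrt n$, so
$$\langle\xi,(\widehat\Sigma+\varepsilon^2I)^{-1}\xi\rangle=\frac1n\mathbf w^\top G'\mathbf w,\qquad G'=\Psi(\widehat\Sigma+\varepsilon^2I)^{-1}\Psi^*.$$
The eigenvalues of $G'$ are $\widehat\lambda_i/(\widehat\lambda_i+\varepsilon^2)$. Hence $0\preceq G'\preceq I$ and $\operatorname{tr}G'\le D(\widehat\Sigma)\le2p$.

Apply Lemma 6 to $\mathbf w/\sigma_0$ twice. With the matrix $G'$ and $s=p$, it gives $\mathbf w^\top G'\mathbf w\le8\sigma_0^2p=8n\varepsilon^2$, except with probability $e^{-p}$. With the identity matrix and $s=n$, it gives $\|\mathbf w\|_n^2\le6\sigma_0^2$, except with probability $e^{-n}$. ∎

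**Proof of Proposition 4.** Let $h_r(x)=\sigma(\mathbf W_r(0)^\top x)$. For each unit vector $x$, we have $\mathbb Eh_r(x)^2\le\frac12$ and $\mathbb Eh_r(x)^4\le\frac32$. For a fixed distribution $\nu$ on the sphere, $\|\phi\|_\nu^2=\frac1m\sum_r\|h_r\|_\nu^2$ is thus an average of i.i.d. variables with mean at most $\frac12$ and second moment at most $\frac32$. Chebyshev's inequality gives $\Pr[\|\phi\|_\nu>1]\le6/m$.

Apply this to $P$ and, conditionally on the samples, to the empirical distributions of $\mathbf S$ and $\mathbf Q$. Except with probability $18/m$,
$$\|\phi\|_P\le1,\qquad\|\phi\|_{P_n}\le1,\qquad\|\mathbf A\|\le\operatorname{tr}\mathbf A\le1. \tag{17}$$

The operator $\widetilde L=JJ^*=\frac1m\sum_rh_r\otimes h_r$ is an i.i.d. average with mean $L$. Given $\mathbf W(0)$, the matrix $\mathbf A$ is an i.i.d. average with mean $\bar{\mathbf A}$. Therefore
$$\mathbb E\|\widetilde L-L\|_{\rm HS}^2\le\frac{\mathbb E\|h_1\|_P^4}m\le\frac3{2m},\qquad\mathbb E\|\mathbf A-\bar{\mathbf A}\|_{\rm HS}^2\le\frac{\mathbb E\|\phi(q_1)\|^4}N\le\frac3{2N}. \tag{18}$$

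Since $\widetilde L=U\bar{\mathbf A}U^*$, every $\theta\in H$ satisfies
$$\langle\theta,U\bar{\mathbf A}\phi(\cdot)\rangle=J\bar{\mathbf A}U^*\theta=U\bar{\mathbf A}^{3/2}U^*\theta=\widetilde L^{3/2}\theta.$$
Subtract $\langle\theta,\psi(\cdot)\rangle=L^{3/2}\theta$ and sum the squared norms as $\theta$ runs over an orthonormal basis. This gives
$$\|U\bar{\mathbf A}\phi-\psi\|_P=\|\widetilde L^{3/2}-L^{3/2}\|_{\rm HS}.$$
On the event $\Omega=\{\|\phi\|_P\le1\}$ we have $\|\widetilde L\|\le\operatorname{tr}\widetilde L\le1$, so Lemma 7 applies. Both $\Omega$ and $U\bar{\mathbf A}\phi=J\bar{\mathbf A}^{1/2}\phi$ are determined by $\mathbf W(0)$, which is independent of $\mathbf S$. Hence
$$\mathbb E\big[\mathbb 1_\Omega\|U\bar{\mathbf A}\phi-\psi\|_{P_n}^2\big]=\mathbb E\big[\mathbb 1_\Omega\|U\bar{\mathbf A}\phi-\psi\|_P^2\big]\le\frac{27}{8m}. \tag{19}$$

When (17) holds, the triangle inequality gives
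$$\Delta_0\le\|\mathbf A-\bar{\mathbf A}\|+\max_{\nu\in\{P,P_n\}}\|U\bar{\mathbf A}\phi-\psi\|_\nu.$$
Bound each of these three norms by $\rho/2$, using Markov's inequality with (18) and (19). The total failure probability is at most
$$\frac{18}m+\frac6{N\rho^2}+\frac{27}{m\rho^2}\le\frac{51}{\rho^2\min\{m,N\}}.\qquad∎$$

**Proof of Proposition 5.** Put $v_k=\theta_k-\theta^*$. The bounds (12) hold at time $0$. Let $t\ge1$ with $\tau=\eta t\le4/\varepsilon^2$, and assume that they hold at all times $k<t$.

For these $k$, we have $\|v_k\|\le B$ and $\|a(k)\|=\|\theta_k\|\le B+\mu_0\le B_1$. The residuals are
$$u_i(k)=\langle v_k,\psi(x_i)\rangle-w_i+\langle\theta_k,(\psi_k-\psi)(x_i)\rangle, \tag{20}$$
so $\|u(k)\|_n\le B+3\sigma_0+2\rho(B+\mu_0)\le B_1$.

*First layer.* By (8),
$$\|\mathbf W(k+1)-\mathbf W(k)\|_{\rm HS}\le\frac{\eta}{\sqrt m}\|\mathbf Aa(k)\|\,\|u(k)\|_n\le\frac{\eta B_1^2}{\sqrt m}.$$
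The ReLU is $1$-Lipschitz, so $\|\phi_{\mathbf W}(x)-\phi_{\mathbf W'}(x)\|\le\|\mathbf W-\mathbf W'\|_{\rm HS}/\sqrt m$ for every unit vector $x$. Summing over $k<t$ gives $\Delta_t\le\Delta_0+\tau B_1^2/m\le2\rho$.

*Second layer.* Let $\Gamma=I-\eta\widehat\Sigma$. Substituting (20) into (10) gives $v_{k+1}=\Gamma v_k+\eta\xi-\eta\zeta_k$, where
$$\zeta_k=\frac1n\sum_i\Big[\langle\theta_k,(\psi_k-\psi)(x_i)\rangle\,\psi(x_i)+u_i(k)\,(\psi_k-\psi)(x_i)\Big].$$
By Cauchy–Schwarz, $\|\zeta_k\|\le2B_1\Delta_k\le\varepsilon^2/12$. Unrolling the recursion,
$$v_t=-\Gamma^t\theta^*+\eta\sum_{k=0}^{t-1}\Gamma^k\xi-\eta\sum_{k=0}^{t-1}\Gamma^k\zeta_{t-1-k}. \tag{21}$$

Let $V=(I+\tau\widehat\Sigma)^{1/2}$, which commutes with $\Gamma$. Each eigenvalue $s$ of $\eta\widehat\Sigma$ lies in $[0,1]$, and so satisfies
$$(k+1)s(1-s)^k\le s\sum_{l=0}^k(1-s)^l\le1\qquad(k\ge0).$$
The corresponding eigenvalues of $V^2$ and $\Gamma$ are $1+ts$ and $1-s$. It follows that $\|V\Gamma^k\|^2\le1+t/(k+1)$, and that
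$$\|V\Gamma^t\|\le2,\qquad\Big\|V^2\sum_{k=0}^{t-1}\Gamma^k\Big\|\le2t,\qquad\sum_{k=0}^{t-1}\|V\Gamma^k\|\le\sum_{k=1}^t\sqrt{2t/k}\le3t.$$
Moreover, $\tau\varepsilon^2\le4$ implies $V^2\succeq\frac\tau4(\widehat\Sigma+\varepsilon^2I)$. Proposition 3(c) then gives $\|V^{-1}\xi\|^2\le32\varepsilon^2/\tau\le128/\tau^2$. Applying $V$ to (21), we conclude that
$$\|Vv_t\|\le2\mu_0+2\tau\|V^{-1}\xi\|+3\tau\cdot\frac{\varepsilon^2}{12}\le2\mu_0+23+1=B.$$
This completes the induction. ∎
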